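\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmax}{\rho_{\max}}

\title{The Exact Tradeoff among Dimension, Privacy and Utility\\ in Overparameterized Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection is widely used to lower the dimension of the noise in differentially private optimization, but its cost is known only for special losses and only up to constant or logarithmic factors. We determine this cost exactly. Take any class of convex Lipschitz losses that is closed under rigid motions, and any R\'enyi-private algorithm whose output lies in a public, data-independent subspace of dimension $p$. In the overparameterized, high-privacy regime, we give a formula for the minimax excess empirical risk that is correct up to a factor $1+o(1)$. The class enters through one scalar function, the largest increase of a loss under Gaussian smoothing. The optimum is attained by a single projected Gaussian release whose noise variance depends on the data. Taking $p$ equal to the ambient dimension gives the exact minimax risk over all private algorithms. For example, with $n$ records and $\mu$-Gaussian differential privacy, the risk of $G$-Lipschitz generalized linear models against comparators of norm $R$ is $(2/\pi)^{1/4}GR/\sqrt{n\mu}$ to leading order. The formula also yields a critical dimension $p^\star$ such that projection is free if and only if $p/p^\star\to\infty$.
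\end{abstract}

\section{Introduction}
Private training perturbs a $d$-dimensional model with $d$-dimensional noise. For general convex Lipschitz losses, the resulting error must grow like $\sqrt d$~\cite{bst}. Modern models have very large $d$, so it is natural to add the noise in a random subspace of dimension $p\ll d$ instead. Jiang et al.~\cite{jiang} build their optimizer, D2P2-SGD, on the step
\begin{equation}\label{eq:step}
g\ \longmapsto\ A\big(A^\top g/\sqrt p+\text{noise}\big),\qquad A\in\R^{d\times p}\text{ Gaussian},
\end{equation}
with a noise variance that changes during training. They describe a trilemma among dimension, privacy and utility. They leave open how $p$ should be chosen and whether there is a better way to vary the noise.

\noindent\textbf{Related Works.} Rates that do not depend on $d$ are possible when the output is unconstrained and the losses have structure. Jain and Thakurta~\cite{jt} and Song et al.~\cite{song} showed this for generalized linear models (GLMs). The closest result to ours is that of Arora et al.~\cite{arora}. Using output perturbation and random projection, they found the order of the privacy error for Lipschitz GLMs, $(n\varepsilon)^{-1/2}$, and for smooth GLMs, $(n\varepsilon)^{-2/3}$, up to logarithms. Beyond GLMs there are sufficient conditions, including restricted Lipschitz continuity~\cite{li} and a bounded Hessian trace~\cite{ma}. Projected private gradients are studied in~\cite{zhou,kasi,jiang,hu}, and noise schedules in~\cite{du,bs26}. These analyses concern particular algorithms or particular losses. They do not identify the best achievable error at a given $p$. Moreover, competing optimizers often differ only by constant factors, which a statement about orders cannot detect. This leads to the following question.

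\begin{center}
\textit{For a given loss class, privacy level and projection dimension,\\ what exactly is the smallest achievable error?}
\end{center}

\noindent\textbf{Contributions.} We answer this question for every class of convex Lipschitz losses that is closed under rigid motions. Let $G$ be the Lipschitz constant, $R$ the norm of the comparator and $\mu$ the privacy parameter. Let $\omega(\rho)$ be the largest expected increase of a loss in the class when $\cN(0,\rho^2I)$ is added to its argument. The minimax risk is $1+o(1)$ times
\begin{equation}\label{eq:alpha}
\boxed{\ \alpha_p=\sup_{\theta\ge0}\ \inf_{\rho\ge0}\ \Big\{\omega(\rho)+\theta R-\theta\rho\Big(\frac1p+\frac{G^2}{\theta^2n^2\mu^2}\Big)^{-1/2}\Big\}.\ }
\end{equation}
\begin{enumerate}
\item We give an algorithm that attains Eq.~\ref{eq:alpha}. It applies the step in Eq.~\ref{eq:step} once, to the solution of a smoothed convex program. The same program selects the noise variance, and this dependence on the data costs no additional privacy to first order.
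\item We prove a matching lower bound for all private algorithms with output in a public $p$-dimensional subspace. It places no restriction on running time, clipping rule or noise schedule.
\item Taking $p=d$ gives the unrestricted minimax risk, $\min_\rho\{\omega(\rho)+GR^2/(4n\mu\rho)\}$. Comparing the two formulas gives the critical projection dimension.
\end{enumerate}
To our knowledge, the published literature determines neither the order of the risk for a general class nor its leading constant for GLMs. Table~\ref{tab:comp} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Guarantees for private convex optimization in high dimension.}\label{tab:comp}
\begin{tabular}{lllc}
\toprule
\textbf{Work}&\textbf{Losses}&\textbf{Precision}&\textbf{Lower bound at each $p$}\\\midrule
Arora et al.~\cite{arora}&GLMs&order, up to logarithms&no\\
Li et al.~\cite{li}&restricted Lipschitz&upper bound&no\\
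Ma et al.~\cite{ma}&bounded Hessian trace&upper bound&no\\
Jiang et al.~\cite{jiang}&smooth&upper bound growing with $d$&no\\\midrule
\textbf{This paper}&every invariant class&factor $1+o(1)$&yes\\\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}
We identify a record with its loss function. Given a class $\cL$ of functions on $\R^d$, a dataset is a tuple $\cD=(f^1,\dots,f^n)\in(\cL\cup\{0\})^n$. We write
\[
F(x)=\frac1n\sum_{i=1}^nf^i(x),\qquad F^*=\min_{\|x\|\le R}F(x).
\]
As in~\cite{jt,arora,li}, the algorithm may return a point outside the ball of radius $R$. Two datasets are neighbors if one is obtained from the other by replacing a record with $0$. This is the add-or-remove convention with a fixed normalization. We denote R\'enyi divergence of order $a$ by $D_a$.

\begin{definition}[Truncated concentrated privacy~\cite{bdrs}]
An algorithm $\cM$ is $(\mu,\bar a)$-private if $D_a(\cM(\cD)\|\cM(\cD'))\le a\mu^2/2$ for all neighbors $\cD,\cD'$ and all $1<a<\bar a$.
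\end{definition}

This is the type of guarantee that the moments accountant provides. The case $\bar a=\infty$ is $\mu^2/2$-zCDP~\cite{bs16}, which is implied by $\mu$-Gaussian differential privacy ($\mu$-GDP)~\cite{drs}.

\begin{definition}[Projected algorithms]
For $p\le d$, an algorithm is $p$-projected if it outputs a pair $(\cV,\hat x)$, where $\cV$ is a $p$-dimensional subspace whose law does not depend on $\cD$, and $\hat x\in\cV$. The minimax risk is
\[
\mathcal R_p=\inf_{\cM}\ \sup_{\cD}\ \E\,[F(\hat x)-F^*]_+,
\]
where the infimum is over $p$-projected, $(\mu,\bar a)$-private algorithms.
\end{definition}

Every algorithm is $d$-projected. A method that starts at $0$ and takes $T$ steps of the form in Eq.~\ref{eq:step} with public matrices, as D2P2-SGD does, is $\min\{Tp,d\}$-projected. The positive part has no effect when $F$ has a global minimizer in the ball. Otherwise it prevents rare, very negative values from offsetting typical errors.

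\begin{definition}[Smoothing modulus]
Let $Z\sim\cN(0,I_d)$ and $f_\rho(x)=\E f(x+\rho Z)$. The smoothing modulus of $\cL$ is $\omega(\rho)=\sup_{f\in\cL}\sup_x\,[f_\rho(x)-f(x)]$.
\end{definition}

We use the following published facts.

\begin{lemma}[\cite{bs16,mironov,bdrs}]\label{lem:renyi}
(a) R\'enyi bounds of a fixed order add under adaptive composition, and $\varepsilon$-differential privacy implies $D_a\le a\varepsilon^2/2$.
(b) If $\cM$ is $(\mu,\bar a)$-private and $\cD'$ is obtained from $\cD$ by zeroing $j$ records, then $D_a(\cM(\cD)\|\cM(\cD'))\le aj^2\mu^2/2$ for $1<a<\bar a/j$.
(c) For every event $B$, $P(B)\le(e^{D_a(P\|Q)}Q(B))^{(a-1)/a}$.
\end{lemma}

\begin{lemma}[Harg\'e~\cite{harge}]\label{lem:harge}
Suppose the density of a real random variable $Y$ is a log-concave function times the density of $\xi\sim\cN(0,1)$. Then $\E g(Y-\E Y)\le\E g(\xi)$ for every convex $g$.
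\end{lemma}

\section{Algorithm and Main Results}
\subsection{Algorithmic Framework}
Algorithm~\ref{alg} rests on one observation. When a vector $v$ is projected and mapped back, the projection itself contributes noise of variance about $\|v\|^2/p$ per coordinate. We therefore fix a total variance $\rho^2$ and inject only the remainder,
\[
\sigma_\rho(v)^2=\rho^2-\|v\|^2/p .
\]
The output then behaves like $v+\rho Z$, so the right objective for $v$ is the smoothed loss $F_\rho$. Line 3 minimizes $F_\rho$ with a reward for leaving room for injected noise. This reward acts as a regularizer whose curvature increases when $\sigma_\rho$ decreases. Hence $v$ becomes less sensitive just when it is protected by less noise. Line 5 selects $\rho$ with the exponential mechanism.

\begin{algorithm}[h]
\caption{Projected release with adaptive variance}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cD$, radius $R$, dimension $p$, budgets $\mu$ and $\varepsilon_0$. Set $N=n\mu$ and $K=\lceil N^2\rceil$. Define $\rmax$ by $\omega(\rmax)=\alpha_p$.
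\FOR{$k=1,\dots,K$, with $\rho_k=k\rmax/K$}
\STATE $v_k=\arg\min\big\{F_{\rho_k}(v)-\frac{Gp}{N}\sigma_{\rho_k}(v):\ \|v\|\le\min\{R,\sqrt p\,\rho_k\}\big\}$
\ENDFOR
\STATE Draw $k$ with probability proportional to $\exp\big(-\frac{\varepsilon_0n}{2(2GR+\alpha_p)}q_k\big)$, where $q_k=F_{\rho_k}(v_k)-F(0)$.
\STATE Draw $A\in\R^{d\times p}$ with independent $\cN(0,1)$ entries. Set $y=A^\top v_k/\sqrt p+\cN(0,\sigma_{\rho_k}(v_k)^2I_p)$.
\STATE \textbf{return} $\cV=\operatorname{range}(A)$ and $\hat x=\frac{\rho_k}{c_p}\frac{Ay}{\|y\|}$, where $c_p=\E\chi_p/\sqrt p$.
\end{algorithmic}
\end{algorithm}

Here $\chi_p$ denotes the norm of a standard Gaussian vector in $\R^p$.

\subsection{Main Results}
Proofs are given in the appendix. Throughout, $N=n\mu$.

\begin{assumption}\label{as:class}
The functions in $\cL$ are convex and not all affine, and the supremum of their Lipschitz constants is $G<\infty$. If $f\in\cL$, then $x\mapsto f(Ux+b)$ belongs to $\cL$ for every orthogonal $U$ and every $b\in\R^d$.
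\end{assumption}

Any coordinate-free condition defines such a class. Examples are bounds on smoothness, on the Hessian spectrum, on the number of affine pieces, or on the number of directions on which a loss depends. The orbit of a single non-affine convex Lipschitz function is another example. The first two theorems are not asymptotic.

\begin{theo}[Privacy]\label{thm:priv}
Let Assumption~\ref{as:class} hold. There is an absolute constant $C$ such that, whenever $a>1$ and $Ca\mu\le\sqrt p$, the laws of $(k,A,y)$ in Algorithm~\ref{alg} on neighboring datasets satisfy
\[
D_a\le\frac a2\Big[\varepsilon_0^2+\mu^2\Big(1+\frac{Ca\mu}{\sqrt p}\Big)\Big].
\]
\end{theo}

A record can change both the mean and the variance of $y$, and each change can leak at order $\mu^2$. The proof shows that a record which changes the variance must change the mean correspondingly less.

\begin{theo}[Utility]\label{thm:util}
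Let Assumption~\ref{as:class} hold and let $p,N\ge2$. On every dataset, Algorithm~\ref{alg} satisfies
\[
\E F(\hat x)-F^*\le\alpha_p\Big(1+\frac{6}{N^2}+\frac1{\sqrt{p-1}}\Big)+\frac{G\rmax}{N}+\frac{2(2GR+\alpha_p)(1+\ln K)}{n\varepsilon_0}.
\]
\end{theo}

For the main theorem we consider a sequence of problems indexed by $n$. Everything, including $\cL$ and $d$, may vary with $n$. Put $S=\alpha_pN/(GR)$.

\begin{assumption}\label{as:regime}
(a) $\mu\to0$, $N\to\infty$ and $\alpha_p/(GR)\to0$. (b) $\ln N=o(\min\{p,S\})$. (c) $\min\{p,S^2\}=o(d)$.
\end{assumption}

Part (a) describes strong privacy with vanishing error. Part (b) excludes logarithmically small subspaces and errors within a logarithm of $GR/N$. Part (c) is overparameterization. It holds whenever $p=o(d)$. For $p=d$ it says that the error is below the generic rate $GR\sqrt d/N$.

\begin{theo}[Exact minimax risk]\label{thm:main}
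Let Assumptions~\ref{as:class} and~\ref{as:regime} hold. If $\bar a\mu\to\infty$, then $\mathcal R_p\ge(1-o(1))\alpha_p$. If $\bar a\mu=o(\sqrt p)$, then $\mathcal R_p\le(1+o(1))\alpha_p$. When both conditions hold,
\[
\mathcal R_p=(1+o(1))\,\alpha_p .
\]
\end{theo}

The privacy conditions match the usual calibration. To reach $(\varepsilon,\delta)$-privacy with fixed $\varepsilon$ and $\delta=n^{-2}$, R\'enyi accounting takes $\mu\asymp1/\sqrt{\ln n}$ and $\bar a\mu\asymp\sqrt{\ln n}$.

The variables in Eq.~\ref{eq:alpha} have a direct meaning. The adversary hides a slope of size $\theta$ in an unknown direction, and the comparator gains $\theta R$ from it. The algorithm chooses the per-coordinate scale $\rho$ of its output and pays $\omega(\rho)$. It can then advance at most $\rho h$ along the hidden direction, where
\[
\frac1{h^2}=\frac1p+\frac{G^2}{\theta^2N^2}.
\]
The limits imposed by dimension and by privacy add in this equation.

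\begin{corollary}[No projection, and the critical dimension]\label{cor:free}
Let Assumption~\ref{as:class} hold, and define
\[
\alpha_\infty=\min_{\rho>0}\Big\{\omega(\rho)+\frac{GR^2}{4N\rho}\Big\},\qquad p^\star=\Big(\frac{\alpha_\infty N}{GR}\Big)^2 .
\]
(a) For every $p$, $\alpha_p\ge\alpha_\infty(1+p^\star/p)^{1/4}$. For $p>9p^\star$, $\alpha_p\le\alpha_\infty(1-9p^\star/p)^{-1/2}$.

\noindent(b) Suppose that $\mu\to0$, $N\to\infty$, $\alpha_\infty/(GR)\to0$, $\ln^2N=o(p^\star)$ and $p^\star=o(d)$. Then the minimax risk over all $\mu$-GDP algorithms is $(1+o(1))\alpha_\infty$. The same holds over all $\mu^2/2$-zCDP algorithms.
\end{corollary}

Thus projection costs nothing asymptotically when $p\gg p^\star$, and it costs at least a constant factor when $p=O(p^\star)$.

\section{Numerical Examples}
We evaluate the formulas for standard classes. All figures below are computed from the formulas, and no experiments are involved.

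\noindent\textbf{Nonsmooth losses.} Consider all convex $G$-Lipschitz losses that depend on $x$ only through an orthogonal projection $P$ of rank $r$, where $P$ may differ between records. The Lipschitz property gives $\omega(\rho)\le G\rho\,\E\chi_r$, and $G\|Px\|$ attains equality. The case $r=1$ consists of the Lipschitz GLMs. For the hinge losses $(b-\ip zx)_+$ with $\|z\|\le1$ and $b\in\R$, the worst point is the kink, and $\omega(\rho)=\rho/\sqrt{2\pi}$.

Whenever $\omega(\rho)=cG\rho$, the infimum in Eq.~\ref{eq:alpha} is $\theta R$ if $\theta h\le cG$ and $-\infty$ otherwise. Solving $\theta h=cG$ gives
\[
\alpha_p=GR\,\Bigg(\frac{c^2}{2p}+\sqrt{\frac{c^4}{4p^2}+\frac{c^2}{n^2\mu^2}}\,\Bigg)^{1/2},\qquad p^\star=c\,n\mu .
\]

\noindent\textbf{Smooth losses.} For the convex $G$-Lipschitz losses with $\operatorname{tr}\nabla^2f\le\tau$, the heat equation gives $\omega(\rho)\le\tau\rho^2/2$. A Huber function attains this bound to first order as $\rho\to0$. The logistic losses $\ln(1+e^{b-\ip zx})$ with $\|z\|\le1$ and $b\in\R$ have $G=1$ and $\omega(\rho)\sim\rho^2/8$. Table~\ref{tab:ex} collects the resulting risks.

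\begin{table}[h]
\centering
\caption{Minimax risk without projection, to leading order, for fixed $G,R,r,\tau$.}\label{tab:ex}
\begin{tabular}{lll}
\toprule
\textbf{Class}&\textbf{Risk}&\textbf{Order of $p^\star$}\\\midrule
Lipschitz GLMs&$(2/\pi)^{1/4}\,GR/\sqrt{n\mu}$&$n\mu$\\
Rank $r$&$(\E\chi_r)^{1/2}\,GR/\sqrt{n\mu}$&$n\mu$\\
Hinge&$(2\pi)^{-1/4}\,R/\sqrt{n\mu}$&$n\mu$\\
Hessian trace at most $\tau$&$\frac34\big(\tau G^2R^4/(2n^2\mu^2)\big)^{1/3}$&$(n\mu)^{2/3}$\\
Logistic&$\frac38\big(R^2/(n\mu)\big)^{2/3}$&$(n\mu)^{2/3}$\\\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Impact of $p$.} For the nonsmooth classes above, the ratio $\alpha_p/\alpha_\infty$ equals $2.06$, $1.27$, $1.06$ and $1.02$ at $p/p^\star=1/4$, $1$, $4$ and $16$, respectively.

\noindent\textbf{Limitation.} The exact constant is proved for empirical risk, R\'enyi privacy and the regime of Assumption~\ref{as:regime}. We make no claim about the constant under a bare $(\varepsilon,\delta)$ guarantee or when $d=O(p^\star)$. Translation invariance means that the hinge and logistic classes include arbitrary offsets. Algorithm~\ref{alg} draws noise and releases a message in dimension $p$, but it solves convex programs in dimension $d$, and we assume that they are solved exactly. We do not know whether a method that publishes all of its noisy gradients can attain $\alpha_p$.

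\section{Conclusions and Broader Impacts}
For invariant classes of convex losses, the tradeoff among projection dimension, privacy and utility is governed by the smoothing modulus through Eq.~\ref{eq:alpha}. In this setting, the formula answers the two questions left by Jiang et al. The total projection dimension should exceed $p^\star$ by a large factor. At any $p$ in our regime, it is optimal to let the injected noise and the projection noise add up to a selected total. Because the constant is exact, the formula also bounds what any future private optimizer can gain in the worst case.

\appendix
\section{Appendix}
\subsection{Additional Related Works}
Algorithm~\ref{alg} combines known ingredients: output perturbation~\cite{cms,jt}, randomized smoothing~\cite{dbw}, the exponential mechanism~\cite{mt}, and Gaussian noise after a random projection~\cite{kkmm,jiang}. Data-dependent noise goes back to smooth sensitivity~\cite{nrs}, with a Gaussian version in~\cite{bdrs}. The new element is the program in Line 3, together with Lemma~\ref{lem:stab}, which lets the variance adapt without losing a constant factor.

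The lower bound uses fingerprinting~\cite{buv,cwz} in Bayesian form~\cite{nar}, replication of records~\cite{su}, and an information bound on overfitting~\cite{xr}. For a single mean estimate, Chen et al.~\cite{chen} showed that sketches of dimension about $n^2\varepsilon^2$ suffice. Dwork et al.~\cite{dtz} compute the exact asymptotic errors of particular private algorithms under random designs, which is a different question from the minimax one.

\subsection{Properties of the Formula}
Rescaling $x$ and $f$ lets us assume $G=R=1$ throughout the appendix. Write $\alpha=\alpha_p$, so that $S=\alpha N$, and define
\[
h(s)=(p^{-1}+s^{-2})^{-1/2},\quad L(\theta)=\theta h(\theta N),\quad \Psi(\rho,\theta)=\omega(\rho)+\theta-\rho L(\theta),\quad\phi(\theta)=\inf_{\rho\ge0}\Psi(\rho,\theta),
\]
with $h(0)=0$. Then $\alpha=\sup\phi$ and $\phi(\theta)\le\theta$. The function $h$ is increasing, $h(s)\le s$, and $h(ts)\ge th(s)$ for $t\le1$. The function $L$ is an increasing bijection of $[0,\infty)$.

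For convex $f$, the map $\rho\mapsto f_\rho(x)$ is even and convex. Hence $\omega$ is convex and nondecreasing, with $\omega(0)=0$ and $\omega(\rho)\le\rho\sqrt d$. Adding independent Gaussians gives, for every average $F$ of losses,
\begin{equation}\label{eq:semi}
F_{\sqrt{\rho^2+s^2}}\le F_\rho+\omega(s),\qquad\text{and therefore}\qquad\omega(2\rho)\le4\omega(\rho).
\end{equation}
Some loss is not affine, so $\omega$ is positive on $(0,\infty)$, strictly increasing and unbounded.

We also have $0<\alpha<\infty$. Finiteness holds because $\Psi(p^{-1/2},\theta)$ is bounded in $\theta$. For positivity, Eq.~\ref{eq:semi} and convexity give $\omega(\rho)\ge c\min\{\rho,\rho^2\}$ for some $c>0$. Since $L(\theta)\le N\theta^2$, it follows that $\phi(\theta)\ge\theta-O(\theta^4)$ as $\theta\to0$.

\begin{lemma}\label{lem:saddle}
(a) For every $\theta\ge0$ there is $\rho\le\rmax$ with $\Psi(\rho,\theta)\le\alpha$.
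(b) $\alpha=\sup_{\theta\le3\alpha}\phi(\theta)$.
(c) $1/(4h(S))\le\rmax\le8/h(S)$.
\end{lemma}
\begin{proof}
The case $\theta=0$ of (a) is trivial. Call $\theta>0$ regular if $\Psi(\cdot,\theta)$ has a global minimizer $\rho$ with $\rho h(\theta N)\le1$. In that case $\omega(\rho)\le\phi(\theta)\le\alpha$, so $\rho\le\rmax$. The inequality $\Psi(2\rho,\theta)\ge\Psi(\rho,\theta)$ gives $\rho L(\theta)\le3\omega(\rho)$. Hence $\theta=\phi(\theta)-\omega(\rho)+\rho L(\theta)\le3\alpha$.

Suppose $\theta$ is not regular, and put $\rho=1/h(\theta N)$. Then $L(\theta)$ exceeds the right derivative $\omega'_+(\rho)$. Choose $\theta'<\theta$ with $L(\theta')=\omega'_+(\rho)$. This $\theta'$ is regular with minimizer $\rho$, and
\[
\phi(\theta)\le\Psi(\rho,\theta)=\omega(\rho)\le\phi(\theta')\le\alpha .
\]
This proves (a) and (b).

Applying (a) with $\theta=2\alpha$ gives $\rmax\ge1/(2h(2S))\ge1/(4h(S))$. Suppose that $\rmax\ge2/h(S/4)$. Then $\phi(\theta)\le\Psi(\rmax/2,\theta)\le\alpha/2$ for $\theta\ge\alpha/4$, while $\phi(\theta)\le\alpha/4$ for smaller $\theta$. This contradicts $\sup\phi=\alpha$. Hence $\rmax\le2/h(S/4)\le8/h(S)$.
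\end{proof}

\subsection{Proof for the Privacy Guarantee}
Fix $\rho$ on the grid. Let $v$ solve the strictly convex program in Line 3, and let $\sigma=\sigma_\rho(v)$. The gradient of $-\frac pN\sigma_\rho$ at $v$ is $v/(N\sigma)$. It is unbounded as $\sigma\to0$, whereas $F_\rho$ is $1$-Lipschitz, so $\sigma>0$. Only the constraint $\|v\|\le1$ can therefore be active, and
\begin{equation}\label{eq:kkt}
\Big\langle\nabla F_\rho(v)+\frac{v}{N\sigma},\,x-v\Big\rangle\ge0\qquad\text{for all }\|x\|\le1 .
\end{equation}

\begin{lemma}[Joint stability]\label{lem:stab}
Let $(v,\sigma)$ and $(v',\sigma')$ come from neighboring datasets. Put
\[
\bar\sigma=\frac{2\sigma\sigma'}{\sigma+\sigma'},\qquad\Delta_1=\frac{\|v-v'\|}{\bar\sigma},\qquad\Delta_2=\frac{\sqrt p\,|\sigma-\sigma'|}{\bar\sigma}.
\]
Then $\Delta_1^2+\Delta_2^2\le\mu\Delta_1$. In particular, $\Delta_1\le\mu$, $\Delta_2\le\mu/2$ and $\frac12\Delta_1^2+\Delta_2^2\le\frac12\mu^2$.
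\end{lemma}
\begin{proof}
Add Eq.~\ref{eq:kkt} at $x=v'$ to its counterpart for the other dataset at $x=v$. The gradient of $F_\rho$ is monotone, and the two smoothed gradients differ by at most $1/n$ everywhere. Thus
\[
\ip{v/\sigma-v'/\sigma'}{v-v'}\le\mu\|v-v'\| .
\]
Since $\|v\|^2-\|v'\|^2=p(\sigma'^2-\sigma^2)$, the left side equals
\[
\frac12\Big(\frac1\sigma+\frac1{\sigma'}\Big)\|v-v'\|^2+\frac12\Big(\frac1\sigma-\frac1{\sigma'}\Big)(\|v\|^2-\|v'\|^2)=\frac{\|v-v'\|^2+p(\sigma-\sigma')^2}{\bar\sigma}.
\]
Dividing by $\bar\sigma$ gives the first claim. The others follow from $\mu\Delta_1-\Delta_1^2\le\mu^2/4$ and $\mu\Delta_1-\Delta_1^2/2\le\mu^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
\emph{Selection.} The score $q_k$ is the optimal value of $F_\rho(v)-F(0)-\frac pN\sigma_\rho(v)$, plus $p\sigma/N$. One record changes that optimal value by at most $(1+\omega(\rho))/n\le(1+\alpha)/n$. By Lemma~\ref{lem:stab},
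\[
\frac pN|\sigma-\sigma'|=\frac{\big|\|v\|^2-\|v'\|^2\big|}{N(\sigma+\sigma')}\le\frac{2\mu\bar\sigma}{N(\sigma+\sigma')}\le\frac1n .
\]
So $q_k$ has sensitivity at most $(2+\alpha)/n$, and Line 5 is $\varepsilon_0$-differentially private.

\emph{Release.} Fix $k$ and write $\sigma^2/\sigma'^2=1+x$. Then $\Delta_2^2=px^2/(4(1+x))$, so $|x|=O(\mu/\sqrt p)$. Let $\kappa=a\mu/\sqrt p$, which is small by hypothesis. Let $\sigma_a^2=\sigma'^2(1-(a-1)x)$. Given $A$, the divergence between the two Gaussian laws of $y$ is
\[
\frac{a\|A^\top(v-v')\|^2}{2p\sigma_a^2}-\frac p2\Big[\ln(1+x)+\frac{\ln(1-(a-1)x)}{a-1}\Big].
\]
By Taylor expansion, the second term is $\frac14apx^2(1+O(\kappa))=a\Delta_2^2(1+O(\kappa))$.

In the first term, $\|A^\top(v-v')\|^2$ has the law of $\|v-v'\|^2\chi_p^2$. Put $s=\|v-v'\|^2/\sigma_a^2=\Delta_1^2(1+O(\kappa))$. By the moment generating function of $\chi_p^2$, this term contributes
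\[
-\frac{p}{2(a-1)}\ln\Big(1-\frac{a(a-1)s}{p}\Big)=\frac{a\Delta_1^2}{2}(1+O(\kappa))
\]
to the divergence of the pair $(A,y)$. The total is $a(\frac12\Delta_1^2+\Delta_2^2)(1+O(\kappa))\le\frac12a\mu^2(1+O(\kappa))$. Lemma~\ref{lem:renyi}(a) completes the proof.
\end{proof}

\subsection{Proof for the Utility Guarantee}
\begin{lemma}\label{lem:cx}
Condition on $k$, and write $v=v_k$ and $\rho=\rho_k$. For every convex Lipschitz $g$, we have $\E g(\hat x)\le\E g(v+\rho Z/c_p)$. In particular, $\E\hat x=v$.
\end{lemma}
\begin{proof}
By the choice of $\sigma_\rho$, we have $y\sim\cN(0,\rho^2I_p)$. Given $y$, the columns of $A$ are independent Gaussian vectors with means $vy_i/(\sqrt p\rho^2)$ and covariance $\Sigma=I-vv^\top/(p\rho^2)$. Hence $\rho Ay/\|y\|$ has the law of $\chi_pv/\sqrt p+\rho\Sigma^{1/2}Z$, with $\chi_p$ independent of $Z$.

The density of $\chi_p$ is proportional to $t^{p-1}e^{-t^2/2}$ on $t>0$. By Lemma~\ref{lem:harge}, replacing $\chi_p$ with $\E\chi_p+\xi$ can only increase the expectation of a convex function. The resulting vector has law $\cN(c_pv,\rho^2I)$. Dividing by $c_p$ gives the claim.
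\end{proof}

\begin{lemma}\label{lem:grid}
Some $k$ satisfies $F_{\rho_k}(v_k)-F^*\le\alpha+6\alpha/K+\rmax N/K$.
\end{lemma}
\begin{proof}
Let $x^*$ attain $F^*$. Put $t_k=\|v_k\|$ and $\theta_k=t_k/(N\sigma_{\rho_k}(v_k))$. The definition of $\sigma_\rho$ gives $t_k=\rho_kh(\theta_kN)$. Eq.~\ref{eq:kkt} at $x=0$ gives $\theta_k\le1$. At $x=x^*$, together with convexity, it gives
\begin{equation}\label{eq:gap}
F_{\rho_k}(v_k)\le F_{\rho_k}(x^*)+\theta_k(1-t_k)\le F^*+\Psi(\rho_k,\theta_k).
\end{equation}
We look for an index $k$ at which $\rho_k$ is a best response to $\theta_k$.

By convexity and Eq.~\ref{eq:semi}, $\omega$ increases by at most $3\alpha/K$ across each grid cell. Rounding up the point in Lemma~\ref{lem:saddle}(a) gives
\begin{equation}\label{eq:gridmin}
\min_k\Psi(\rho_k,\theta)\le\alpha+3\alpha/K\qquad\text{for all }\theta\ge0 .
\end{equation}
For $1\le k<K$, let $s_k$ be the slope of the chord of $\omega$ on $[\rho_k,\rho_{k+1}]$. Set $s_0=0$ and $s_K=\infty$. The point $\rho_k$ minimizes $\Psi(\cdot,\theta)$ on the grid whenever $s_{k-1}\le L(\theta)\le s_k$. Take the least $k$ with $L(\theta_k)\le s_k$. If also $L(\theta_k)\ge s_{k-1}$, then Eqs.~\ref{eq:gap} and~\ref{eq:gridmin} finish the proof.

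Otherwise $k\ge2$, and there is $\theta\in(\theta_k,\theta_{k-1})$ with $L(\theta)=s_{k-1}$. The point $\rho_{k-1}$ minimizes $\Psi(\cdot,\theta)$ on the grid. Moreover,
\[
t_{k-1}\ge\rho_{k-1}h(\theta N),\qquad t_k\le\rho_kh(\theta N).
\]
Thus $t=\max\{t_{k-1},t_k\}$ satisfies $t-t_{k-1}\le\rmax N/K$.

Let $\bar v$ lie a fraction $(t-t_k)/(1-t_k)$ of the way from $v_k$ to $x^*$, with $\bar v=v_k$ if $t_k=1$. Then $\|\bar v\|\le t$. Convexity and Eq.~\ref{eq:gap} give $F_{\rho_k}(\bar v)\le F_{\rho_k}(x^*)+\theta_k(1-t)$.

The regularizer in Line 3 increases with $\|v\|$, so $v_{k-1}$ minimizes $F_{\rho_{k-1}}$ on the ball of radius $t_{k-1}$. Since $F_{\rho_{k-1}}$ is $1$-Lipschitz and at most $F_{\rho_k}$,
\[
F_{\rho_{k-1}}(v_{k-1})\le F_{\rho_k}(\bar v)+t-t_{k-1}\le F^*+\omega(\rho_k)+\theta\big(1-\rho_{k-1}h(\theta N)\big)+\rmax N/K .
\]
The right side is at most $F^*+\Psi(\rho_{k-1},\theta)+3\alpha/K+\rmax N/K$. Now apply Eq.~\ref{eq:gridmin}.
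\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
The exponential mechanism selects a score whose expectation exceeds the minimum by at most $2(2+\alpha)(1+\ln K)/(n\varepsilon_0)$. Since $\operatorname{Var}\chi_p\le1$, we have $c_p^{-2}-1\le1/(p-1)$. Lemma~\ref{lem:cx}, Eq.~\ref{eq:semi} and convexity of $\omega$ give
\[
\E[F(\hat x)\mid k]\le F_{\rho_k}(v_k)+\omega\big(\rho_k/\sqrt{p-1}\big)\le F_{\rho_k}(v_k)+\alpha/\sqrt{p-1}.
\]
Combine these two bounds with Lemma~\ref{lem:grid} and $K\ge N^2$.
\end{proof}

\subsection{Proof for the Minimax Upper Bound}\label{app:upper}
By Assumption~\ref{as:regime}(b), $h(S)^2/\ln N\to\infty$. Choose $\eta\to0$ slowly enough that
\[
\eta S/\ln N\to\infty,\qquad\eta^2h(S)^2/\ln N\to\infty,\qquad\bar a\mu/\sqrt p=o(\eta).
\]
Run Algorithm~\ref{alg} with radius $1+\eta$ and budgets $(1-\eta)\mu$ and $\varepsilon_0=\eta\mu$. By Theorem~\ref{thm:priv}, it is $(\mu,\bar a)$-private for large $n$.

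Let $\alpha'\ge\alpha$ and $\Psi'$ correspond to these parameters. Directly from the definition, $\Psi'(\rho,\theta)\le\Psi(\rho,(1-\eta)\theta)+2\eta\theta$. Lemma~\ref{lem:saddle}(b) then gives $\alpha'\le\alpha+6\eta\alpha'$, so $\alpha'\sim\alpha$. By Lemma~\ref{lem:saddle}(c), the new $\rmax$ is $O(1/h(S))$. Let $x'$ minimize $F$ on the ball of radius $1+\eta$. Theorem~\ref{thm:util} gives
\[
\E F(\hat x)-F(x')\le(1+o(1))\alpha .
\]

It remains to pass to the positive part. Choose $g\in\partial F(x')$ with $\ip g{x-x'}\ge0$ on the enlarged ball. Then $\ip g{x'}=-(1+\eta)\|g\|$, which implies $F^*\ge F(x')+\eta\|g\|$. The selected point $v$ lies in the enlarged ball, so
\[
Y:=F(\hat x)-F(x')-\ip g{\hat x-v}\ge0 .
\]
Also $\E Y\le(1+o(1))\alpha$, because $\E[\hat x\mid k]=v$. Therefore
\[
[F(\hat x)-F^*]_+\le Y+\big[\ip g{\hat x-v}-\eta\|g\|\big]_+ .
\]
By Lemma~\ref{lem:cx}, the last term has mean at most $\E[2\rmax\xi-\eta]_+$. This is $o(1/N)=o(\alpha)$ by the choice of $\eta$. This proves the upper bound in Theorem~\ref{thm:main}.\qed

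\subsection{Proof for the Minimax Lower Bound}
Fix $\eta\in(0,1/20)$ and a sequence of $p$-projected, $(\mu,\bar a)$-private algorithms. Implied constants may depend on $\eta$, and $o_P$ and $O_P$ denote orders in probability. We construct a random dataset in two parts. Most records penalize the norm of the output, and a vanishing fraction hide a linear function.

By Lemma~\ref{lem:saddle}(b), choose $\theta\le3\alpha$ with $\phi(\theta)\ge(1-\eta)\alpha$. Then $\theta\ge(1-\eta)\alpha$. Put
\[
h=h(\theta N),\qquad L=\theta h,\qquad\bar\rho=\frac1{\eta h},\qquad r(\rho)=(1+\eta)\rho\sqrt d .
\]
Assumption~\ref{as:regime} gives $h\to\infty$, $h^2=o(d)$ and $\ln N=o(d)$. Lemma~\ref{lem:saddle}(c) and Eq.~\ref{eq:semi} give $\omega(\bar\rho)=O(\alpha)$.

\medskip\noindent\textbf{Signal records.} We first check that the class can imitate linear losses.

\begin{lemma}\label{lem:lin}
Let $c_0<1$ and $\iota>0$. To each $z$ with $\|z\|\le c_0$ one can measurably assign two losses in $\cL$ whose average $\ell$ satisfies
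\[
\ell(x)-\ell(0)\ge-\ip zx\ \text{ on }\R^d,\qquad\ell(x)-\ell(0)\le-\ip zx+\iota\ \text{ for }\|x\|\le1 .
\]
\end{lemma}
\begin{proof}
Take $f\in\cL$ with Lipschitz constant $\Lambda>c_0$. Take a subgradient $g_0$ at some point $x_0$ with $\|g_0\|$ close to $\Lambda$, and let $e=g_0/\|g_0\|$. If $g\in\partial f(x_0+te+x)$ with $\|x\|\le1$, monotonicity gives $\ip ge\ge\|g_0\|-2/t$. Since $\|g\|\le\Lambda$, all such $g$ can be made arbitrarily close to $\Lambda e$.

Hence some translate of $f$ has a tangent plane at $0$, with slope $g$ of norm at least $c_0$, that is accurate to within $\iota$ on the unit ball. Write $-z$ as the average of two vectors of norm $\|g\|$, and use the two corresponding rotations of this translate.
\end{proof}

Set $J=\eta^{-3/2}$, $j=2\lceil J/(2\mu)\rceil$ and $m=\lfloor(1-3\eta)\eta\theta N\rfloor$. Then $j\mu\to J$, $m\to\infty$ and $jm/n=O(\alpha)\to0$. Draw independent $u,e_1,\dots,e_m\sim\cN(0,I_d)$, and let $y_i=\sqrt\eta\,u+e_i$. Put
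\[
z_i=\frac{y_i}{(1+\eta)\sqrt d}\quad\text{if }\|y_i\|\le(1+3\eta/4)\sqrt d,\qquad z_i=0\quad\text{otherwise}.
\]
Since $m\le N$ and $\ln N=o(d)$, with probability tending to one no $y_i$ is truncated. Group $i$ consists of $j/2$ copies of the pair that Lemma~\ref{lem:lin} assigns to $z_i$, with $\iota=\eta\alpha$.

Let $\beta^2=\eta+1/m$, and let $\zeta=\frac1{m\beta}\sum_iy_i\sim\cN(0,I_d)$. When no truncation occurs,
\begin{equation}\label{eq:signal}
\frac jn\sum_i\ip{z_i}x=\frac{\theta_1\ip\zeta x}{(1+\eta)\sqrt d},\qquad\theta_1=\frac{jm\beta}n=(1-3\eta+o(1))\theta .
\end{equation}

\noindent\textbf{Penalty records.} By translation invariance, $\omega(\rho)=\sup_{f\in\cL}[f_\rho(0)-f(0)]$. For a finitely supported distribution $\pi$ on $\cL$, let $\psi(\rho)=\E_{f\sim\pi}[f_\rho(0)-f(0)]$. The quantity $\psi(\rho)-L\rho$ is affine in $\pi$, and it is convex and continuous on the compact interval $[0,\bar\rho]$. By the minimax theorem~\cite{fan}, we can fix $\pi$ such that
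\begin{equation}\label{eq:mix}
\psi(\rho)-L\rho\ge\phi(\theta)-\theta-\eta\alpha\ge(1-2\eta)\alpha-\theta\qquad\text{for }0\le\rho\le\bar\rho .
\end{equation}
Add $k=\lfloor(n-jm)/2\rfloor$ independent pairs of records, and one zero record if needed. A pair consists of $f(Ux)$ and $f(-Ux)$, where $f\sim\pi$ and $U$ is a uniformly random orthogonal matrix. Associate with this pair the function
\[
b(x)=\tfrac12\big(f(Ux)+f(-Ux)\big)-f(0).
\]
It is convex, nonnegative and $1$-Lipschitz, and $b(0)=0$. Its mean depends only on $\|x\|$, and we denote it by $B(\|x\|)$. Define
\[
H(x)=\frac2n\sum_{l=1}^kb_l(x)-\frac jn\sum_{i=1}^m\ip{z_i}x .
\]
Then $H$ is convex and $H(0)=0$. We have $F-F(0)\ge H$ everywhere, and $F-F(0)\le H+\eta\alpha$ on the unit ball.

Let $\tilde x$ be the projection of $\hat x$ onto the ball of radius $r(\bar\rho)$. Write $\tilde x=r(\rho)w$, where $\rho\le\bar\rho$ and $w\in\cV$ is a unit vector. Take $w=0$ if $\hat x=0$.

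\begin{lemma}[The penalty is paid in full]\label{lem:pen}
$\frac2n\sum_lb_l(\tilde x)\ge\psi(\rho)-o_P(\alpha)$.
\end{lemma}
\begin{proof}
\emph{Mean.} We have $\psi(\rho)=\E B(\rho\|Z\|)$, and $B$ is nondecreasing and $1$-Lipschitz. Uniformly in $\rho\le\bar\rho$, Gaussian concentration therefore gives
\[
B(r(\rho))\ge\psi(\rho)-\bar\rho\,\E\big[\|Z\|-(1+\eta)\sqrt d\big]_+\ge\psi(\rho)-o(\alpha).
\]

\emph{Second moment.} Fix $f$, and fix $x$ with $\|x\|=r\le r(\bar\rho)$. By Jensen's inequality, the mean of $b(x)$ over $U$ is at most $\omega(r/\E\|Z\|)\le\omega(2\bar\rho)=O(\alpha)$.

Replacing $f$ with $f_{\bar\rho}$ changes $b$ by at most $\omega(\bar\rho)$. The Hessian of $f_{\bar\rho}$ is positive semidefinite, so the heat equation, convexity in $\rho$ and Eq.~\ref{eq:semi} give
\[
\bar\rho^2\|\nabla^2f_{\bar\rho}\|_F\le\bar\rho^2\operatorname{tr}\nabla^2f_{\bar\rho}=\bar\rho\,\partial_\rho f_\rho\big|_{\rho=\bar\rho}\le f_{2\bar\rho}-f_{\bar\rho}\le3\omega(\bar\rho).
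\]
The Poincar\'e constant of the sphere of radius $r$ is $r^2/(d-1)=O(\bar\rho^2)$. Apply the Poincar\'e inequality to the even part of $f_{\bar\rho}$. Apply it again to each partial derivative of that even part, which is odd and hence has mean zero. This bounds the variance by $O(\omega(\bar\rho)^2)$. Consequently $\E b(x)^2=O(\alpha^2)$.

\emph{Overfitting.} Fix $t>0$. For each fixed $x$ in the ball, the lower-tail inequality for nonnegative variables gives
\[
\Pr\Big[\frac1k\sum_lb_l(x)<B(\|x\|)-t\alpha\Big]\le\exp\Big(-\frac{kt^2\alpha^2}{2\E b(x)^2}\Big)\le e^{-ckt^2},
\]
where $c>0$ depends only on $\eta$.

Let $I$ be the mutual information between $\tilde x$ and the $k$ pairs. By independence, $I$ is at most the sum over $l$ of the information about pair $l$ conditional on all other records. Each term is at most the expected Kullback--Leibler divergence from the output law with that pair zeroed. Lemma~\ref{lem:renyi}(b) therefore gives $I\le2k\mu^2$.

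By data processing, an event of probability at most $q$ under the product of the marginals has joint probability at most $(I+\ln2)/\ln(1/q)$. So the event above, with $x=\tilde x$, has probability $O((\mu^2+1/k)/t^2)\to0$. Finally, $2k/n\to1$ and $\psi(\rho)=O(\alpha)$.
\end{proof}

\begin{lemma}[The two limits add]\label{lem:corr}
On an event of probability at least $1-\eta$, we have $\ip w\zeta\le(1+o_P(1))h$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $\cV$. Put
\[
\hat u=Pu/\|Pu\|,\qquad c=\ip w{\hat u},\qquad w^\perp=w-c\hat u,\qquad T_i=\ip{w^\perp}{e_i}/\|w^\perp\|,
\]
with $T_i=0$ if $w^\perp=0$.

If group $i$ is zeroed, then $(\cV,\hat x,u)$ is independent of $e_i$. In that experiment, $\Pr[T_i>t]\le e^{-t^2/2}$. Since $\bar a\mu\to\infty$, we may apply Lemma~\ref{lem:renyi}(b) and (c) at order $1+\eta$. For the actual dataset this gives
\[
\Pr[T_i>t]\le\exp\Big(-\frac{\eta\,\big(t^2-(1+\eta)j^2\mu^2\big)}{2(1+\eta)}\Big).
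\]
For large $n$ we have $j^2\mu^2\le(1+\eta)J^2$. Then $\Pr[T_i>(1+\eta)J+s]\le e^{-\eta Js}$ for $s\ge0$, so $\E[T_i-(1+\eta)J]_+\le1/(\eta J)$. By Markov's inequality, with probability at least $1-(\eta J)^{-2}=1-\eta$,
\begin{equation}\label{eq:T}
\beta\sum_iT_i\le(1+2\eta)\beta mJ\le\theta N .
\end{equation}

Let $X=\ip w\zeta$ and $\bar e=\frac1m\sum_ie_i$. Gaussian conditioning gives $\bar e=\zeta/(m\beta)+e'$, where $e'$ is a centered Gaussian vector with covariance at most $I/m$ that is independent of $y_1,\dots,y_m$. It is therefore independent of $w$, and
\begin{equation}\label{eq:post}
\ip w{\bar e}=X/(m\beta)+O_P(m^{-1/2}).
\end{equation}
The law of $\cV$ does not depend on the data. Hence $\|Pu\|=(1+o_P(1))\sqrt p$ and $\ip{\hat u}{\bar e}\sim\cN(0,1/m)$.

We now express $X$ in two ways. First, $\|w^\perp\|\sum_iT_i=m\ip{w-c\hat u}{\bar e}$, so Eq.~\ref{eq:post} gives
\[
X=\beta\|w^\perp\|\sum_iT_i+O_P(\sqrt m).
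\]
Second, $\beta\zeta=\sqrt\eta\,u+\bar e$ and $\ip wu=c\|Pu\|$, so Eq.~\ref{eq:post} gives
\[
X=(\beta/\sqrt\eta)\,c\|Pu\|+o_P(1).
\]
On the event in Eq.~\ref{eq:T}, it follows that
\[
\frac{X_+}{\theta N}\le\|w^\perp\|+o_P(1),\qquad\frac{X_+}{\sqrt p}\le|c|+o_P(1).
\]
Square and add. Since $\|w^\perp\|^2+c^2\le1$, we obtain $X_+^2/h^2\le1+o_P(1)$.
\end{proof}

\noindent\textbf{Conclusion.} Work on the event of Lemma~\ref{lem:corr}. By Eq.~\ref{eq:signal}, the linear term of $H$ at $\tilde x$ is $-\theta_1\rho\ip w\zeta$. Since $L\rho\le\theta/\eta=O(\alpha)$, Lemmas~\ref{lem:pen} and~\ref{lem:corr} and Eq.~\ref{eq:mix} give
\[
H(\tilde x)\ge\psi(\rho)-(1-3\eta)L\rho-o_P(\alpha)\ge(1-2\eta)\alpha-\theta+3\eta L\rho-o_P(\alpha).
\]
If $\hat x\ne\tilde x$, then $\rho=\bar\rho$ and $3\eta L\rho=3\theta$. Outside an event of vanishing probability, we then have $H(\tilde x)>0$. Convexity and $H(0)=0$ give $H(\hat x)>0\ge(1-2\eta)\alpha-\theta$. In both cases,
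\[
H(\hat x)\ge(1-2\eta)\alpha-\theta-o_P(\alpha).
\]

The unit vector $x^\circ=\zeta/\|\zeta\|$ is independent of the penalty records. By convexity,
\[
\E b(x^\circ)=B(1)\le B(r(\bar\rho))/r(\bar\rho)=O(\alpha h/\sqrt d)=o(\alpha).
\]
Together with Eq.~\ref{eq:signal}, this gives $H(x^\circ)\le-(1-4\eta)\theta+o_P(\alpha)$. Using $\theta\le3\alpha$, we conclude that
\[
F(\hat x)-F^*\ge H(\hat x)-H(x^\circ)-\eta\alpha\ge(1-15\eta)\alpha-o_P(\alpha)
\]
on an event of probability at least $1-\eta$. The worst dataset has at least the average risk, so $\liminf\mathcal R_p/\alpha\ge(1-\eta)(1-15\eta)$. Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Corollary~\ref{cor:free}}
(a) Let $\rho_*$ attain $\alpha_\infty$, and put $\theta_*=1/(2N\rho_*)$. Optimality of $\rho_*$ says that $N\theta_*^2\in\partial\omega(\rho_*)$. Thus
\[
\inf_{\rho\ge0}\{\omega(\rho)+\theta_*-\rho N\theta_*^2\}=\alpha_\infty ,
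\]
and taking $\rho=0$ shows that $\theta_*\ge\alpha_\infty$.

Choose $\theta$ with $L(\theta)=N\theta_*^2$. Then $\theta^2=\theta_*^2(1+\theta^2N^2/p)^{1/2}$, so $\theta\ge\theta_*(1+p^\star/p)^{1/4}$. Hence
\[
\alpha_p\ge\phi(\theta)=\alpha_\infty+\theta-\theta_*\ge\alpha_\infty(1+p^\star/p)^{1/4}.
\]
For the other direction, let $\Lambda=(1+9\alpha_p^2N^2/p)^{1/2}$. If $\theta\le3\alpha_p$, then $L(\theta)\ge N\theta^2/\Lambda$, so
\[
\phi(\theta)\le\omega(\rho_*)+\Lambda/(4N\rho_*)\le\Lambda\alpha_\infty .
\]
By Lemma~\ref{lem:saddle}(b), $\alpha_p^2\le\alpha_\infty^2+9\alpha_p^2p^\star/p$. Rearranging gives the claim.

(b) By (a), $\alpha_d\sim\alpha_\infty$, so Assumption~\ref{as:regime} holds with $p=d$. Theorem~\ref{thm:main} with $\bar a=\infty$ gives the lower bound for zCDP, and hence for GDP.

For the upper bound, let $\eta\to0$ slowly. Let $v$ minimize $F_{\rho_*}(v)+\|v\|^2/(2N\rho_*)$ on the ball of radius $1+\eta$, and output $\hat x=v+\rho_*Z$. Strong convexity bounds the sensitivity of $v$ by $N\rho_*/n=\mu\rho_*$, so this algorithm is $\mu$-GDP. For every $x'$ in the enlarged ball, the optimality condition gives
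\[
\E F(\hat x)-F(x')\le\omega(\rho_*)+\frac{\ip v{x'-v}}{N\rho_*}\le\omega(\rho_*)+\frac{(1+\eta)^2}{4N\rho_*}\le(1+\eta)^2\alpha_\infty .
\]
Since $\theta_*\ge\alpha_\infty$, we have $\rho_*\le1/(2\sqrt{p^\star})=o(1/\sqrt{\ln N})$. The last paragraph of Appendix~\ref{app:upper} therefore converts this into the same asymptotic bound on the positive part.\qed

\end{document}
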